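# The price of mixing in mine production planning with stockpiling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ore placed on a stockpile mixes with the ore already there, which makes mine production scheduling nonlinear and nonconvex. The standard linear relaxation replaces the stockpile by a warehouse, from which every block can be retrieved separately. We determine how much value this relaxation can overstate, and how many real stockpiles are needed to recover that value.

We consider one processing plant and uncapacitated stockpiles, without blending constraints or rehandling costs. Value is measured by the discounted processing margin, that is, before mining costs. For constant plant capacity and a constant discount rate, we prove that one stockpile recovers at least $1-1/e$ of the warehouse value, and that this constant is best possible. With $k$ stockpiles at least $\cos^2(\pi/(2k+2))$ is recovered, and the worst-case relative loss is asymptotically $\pi^2/(12k^2)$. These guarantees hold for every ore body, extraction schedule and horizon. The two explicit guarantees are achieved by polynomial-time rounding.

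For arbitrary capacities and non-increasing discount factors, we characterise the number of stockpiles needed, up to constant factors in that number and in the accuracy.

## 1 Introduction

A mine can often extract ore faster than its plant can treat it. The surplus is stockpiled, and is later reclaimed at the average grade of the pile. Including this averaging in the open pit mine production scheduling problem gives a mixed-integer program with bilinear constraints, known as OPMPSP+S.

Bley, Boland, Froyland and Zuckerberg [1] introduced the *aggregate tracking* formulation of OPMPSP+S. Deleting its bilinear constraints leaves the *warehouse* model, in which stored material never mixes. On both of their test mines, the warehouse optimum is within 1% of the true optimum. Their analysis bounds the cost of repairing a warehouse solution in terms of its constraint violations, which must then be reduced by branching. It gives no a priori ratio between the two optima.

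Moreno *et al.* [9] compare the warehouse bound with linear models that bound the optimum from below. Tabesh *et al.* [11] use several stockpiles with prescribed grade ranges. Stronger convex relaxations for pooling problems, including mining instances, are developed in [3,7]. For the standard pooling problem, Dey and Gupte [2] bound the gap of the usual linear relaxation by the number of outputs. In a stockpiling model each period is an output, so a guarantee of that kind deteriorates with the horizon. We know of no earlier bound on the warehouse gap that is independent of both the horizon and the grades.

The closest results come from economics. If all ore is mined at once, dividing it among $k$ stockpiles is a *coarse matching* of grades with discount factors. Wilson [12] showed that $k$ priority classes lose $O(1/k^2)$ under regularity assumptions, and McAfee [8] and Shao [10] give bounds for two and for $k$ classes. Coarse priorities in stationary queues are studied in [6]. A mine poses a further difficulty. Ore arrives in an arbitrary pattern, the same piles must be used repeatedly, and what is left on a pile dilutes everything added later.

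Our main contribution is to determine the worst-case loss in this dynamic setting. Let $\gamma_k$ be the supremum, over all instances with constant plant capacity and discount rate, of the fraction of the warehouse processing margin that is lost with $k$ stockpiles. With $\Delta_k=\pi/(2k+2)$, we prove

$$
\gamma_1=\frac1e,\qquad
\frac{\sin\Delta_k}{\Delta_k}-\cos\Delta_k\le\gamma_k\le\sin^2\Delta_k,\qquad
\lim_{k\to\infty}k^2\gamma_k=\frac{\pi^2}{12}.
$$

Thus four stockpiles always secure 90% of this margin, and fifteen secure 99%, without any spatial branching. In contrast, if each stockpile is tied to its own fixed grade range, the worst-case loss remains $1/e$ for every $k$. We also treat general capacities and non-increasing discount factors.

Our approach is to sort ore by its *span*: the length of time for which the warehouse schedule has continuously been processing ore that is at least as good. We decompose the objective into busy intervals of grade levels, a device familiar from scheduling with release dates [4]. Sorting by span ensures that only one stockpile can cause a loss in each such interval. The factor $1/12$ has the same origin as in quantisation theory [5]. Here it requires an additional inequality, because the reclaiming of a pile may be interrupted.

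Section 2 describes the model. Section 3 presents the rounding algorithm. Section 4 proves the results displayed above, and Section 5 treats general capacities and discount factors.

## 2 Problem description and MINLP formulation

There are aggregates $i\in[N]$, periods $t\in[T]$ and stockpiles $j\in[k]$. Aggregate $i$ contains $O_i$ tonnes of ore and $A_i$ tonnes of metal. With metal price $c$ and processing cost $p$, its *unit margin* is $v_i=cA_i/O_i-p$. Aggregates without ore play no role after extraction. The plant has capacities $P_t>0$, and the discount factors satisfy $\delta_1\ge\dots\ge\delta_T>0$. We call $(P,\delta)$ the *profile*.

An *extraction schedule* $y$ gives the fraction $y_{i,t}$ of aggregate $i$ mined in period $t$. Let $Y$ be the set of schedules allowed by the precedence and mining capacity constraints, and let $C(y)$ be the discounted mining cost. Our algorithm leaves $y$ unchanged, so the form of $Y$ and $C$ is immaterial.

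Nonnegative variables $z^{\rm p},z^{\rm s},z^{\rm s,p},z^{\rm s,s}$ describe the fractions of an aggregate that are processed directly, stockpiled, reclaimed and retained. The variable $f_{j,t}\in[0,1]$ is the out-fraction of stockpile $j$. For all applicable indices we require

$$z^{\rm p}_{i,t}+\sum_j z^{\rm s}_{i,j,t}\le y_{i,t},\tag{1}$$

$$z^{\rm s,s}_{i,j,t-1}+z^{\rm s}_{i,j,t-1}=z^{\rm s,s}_{i,j,t}+z^{\rm s,p}_{i,j,t},\tag{2}$$

$$z^{\rm s,s}_{i,j,1}=z^{\rm s,p}_{i,j,1}=z^{\rm s,s}_{i,j,T}=0,\tag{3}$$

$$\sum_iO_i\Big(z^{\rm p}_{i,t}+\sum_jz^{\rm s,p}_{i,j,t}\Big)\le P_t,\tag{4}$$

$$(1-f_{j,t})\,z^{\rm s,p}_{i,j,t}=f_{j,t}\,z^{\rm s,s}_{i,j,t}.\tag{5}$$

The *margin* of a solution is

$$\sum_t\delta_t\sum_iv_iO_i\Big(z^{\rm p}_{i,t}+\sum_jz^{\rm s,p}_{i,j,t}\Big),$$

and its net present value (NPV) is the margin minus $C(y)$. Let $V_k(y)$ be the largest margin subject to (1)–(5). Let $W(y)$ be the largest margin subject to (1)–(4), which does not depend on $k\ge1$. For $k=1$, these are the aggregate tracking formulation of [1] and its warehouse relaxation.

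The *price of mixing* of a profile is

$$\gamma_k(P,\delta)=\sup\big(1-V_k(y)/W(y)\big),$$

taken over all sets of aggregates and all $y$ with $W(y)>0$. A profile is *stationary* if $P_t$ is constant and $\delta_t=\beta^t$ with $0<\beta<1$. The number $\gamma_k$ is the supremum of $\gamma_k(P,\delta)$ over all stationary profiles.

## 3 Rounding approach

In this section the profile is arbitrary and $y$ is fixed. Ore with $v_i\le0$ is sent to waste.

### 3.1 The warehouse schedule

Let $X_t=P_1+\dots+P_t$, and represent period $t$ by the interval $[X_{t-1},X_t)$. Write $t(x)$ for the period containing $x$, and set

$$d(x)=\delta_{t(x)},\qquad D(x)=\int_0^xd.$$

The *discounted capacity curve* $D$ is increasing and concave.

The *greedy schedule* fills each period from left to right with the ore that has been mined and not yet processed, in order of non-increasing unit margin. Ties are broken in a fixed order. Let $v(x)$ be the unit margin placed at $x$, with $v(x)=0$ if the plant is idle.

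A point with $v(x)>0$ is a *slot*. Its ore is mined in a period $r(x)\le t(x)$, and its *stay* is the set of periods $r(x),\dots,t(x)$. The slots form at most $NT+T$ half-open intervals, called *pieces*, on each of which the aggregate, $r$ and $t$ are constant. All sets of slots below are unions of pieces.

By construction, $v$ is non-increasing within each period, and every slot $x$ satisfies

$$v(x')\ge v(x)\qquad\text{for }X_{r(x)-1}\le x'\le x.\tag{6}$$

**Lemma 1.** *The greedy schedule is optimal for the warehouse model, so $W(y)=\int v\,d$.*

*Proof.* For a warehouse solution, let $m_\theta(t)$ be the tonnage of unit margin at least $\theta$ processed by the end of period $t$. With $\delta_{T+1}=0$, the margin is $\int_0^\infty\sum_t(\delta_t-\delta_{t+1})m_\theta(t)\,\mathrm d\theta$.

Let $t'\le t$ be the last period that the greedy schedule does not fill with such ore, or $t'=0$ if there is none. The greedy schedule processes all such ore mined up to $t'$ by the end of $t'$, and then processes such ore at full capacity until $t$. It therefore maximises every $m_\theta(t)$. □

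For $\theta>0$, a *$\theta$-run* is a maximal interval on which $v\ge\theta$. Every run begins at a period boundary, so it has the form $I=[X_s,\xi)$. Its *weight* is $w(I)=D(\xi)-D(X_s)$.

For a slot $x$, let $X_{s(x)}$ be the left end of the $v(x)$-run containing $x$. The *span* of $x$ is

$$\sigma(x)=t(x)-s(x).$$

It is constant on each piece. The next lemma records how runs are nested.

**Lemma 2.**

*(i) If $x'$ is a slot, $x<x'$ and $r(x')\le t(x)$, then $x$ is a slot and $s(x')\le s(x)$.*

*(ii) Let $I=[X_s,\xi)$ be a run whose last period is $u$. Every $x\in I$ has $s\le s(x)<r(x)$. Every slot $x'\ge\xi$ with $r(x')\le u$ has $s(x')\le s$.*

*Proof.* In (i), inequality (6) places $x$ in the $v(x')$-run of $x'$. That run therefore contains the $v(x)$-run of $x$.

In (ii), let $I$ be a $\theta$-run. The $v(x)$-run of $x$ lies in $I$ and, by (6), contains $X_{r(x)-1}$. This gives the first claim. The interval $[X_{r(x')-1},x']$ meets $I$ and contains $\xi$. Hence $v(x')\le v(\xi)<\theta$, and the $v(x')$-run of $x'$ contains $I$. □

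### 3.2 The algorithm

Suppose that a set $\Omega$ of slots has been assigned to a stockpile. Let $q_t$ be the measure of the slots of $\Omega$ in period $t$, and let $Q_t$ be the measure of those whose stay contains $t$. Put $f_t=q_t/Q_t$, or $f_t=1$ if $Q_t=0$.

In period $t$, the *pro rata rule* reclaims the fraction $f_t$ of the stockpile. It also sends the fraction $f_t$ of all newly mined ore of $\Omega$ directly to the plant, and stockpiles the remainder.

Call $\Omega'\subseteq\Omega$ *isolated* if no stay of a slot in $\Omega'$ meets a stay of a slot in $\Omega\setminus\Omega'$.

**Lemma 3.** *The pro rata rule delivers $q_t$ tonnes in period $t$. The stock at the end of that period is the measure of $\{x\in\Omega:r(x)\le t<t(x)\}$. If $\Omega'$ is isolated, the tonnage of its ore delivered in each period equals the measure of its slots in that period.*

*Proof.* By induction, the stock and the newly mined ore total $Q_t$. So $q_t$ is delivered and $Q_t-q_t$ remains, which proves the first two claims.

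In particular, the stockpile is empty between any two consecutive periods that do not lie in a common stay. It is therefore empty whenever we enter or leave the union of the stays of $\Omega'$. Within that union only ore of $\Omega'$ arrives, and $q_t$ counts only slots of $\Omega'$. □

Applying the rule to disjoint sets of slots on different stockpiles gives a solution of (1)–(5). Indeed, (4) follows from Lemma 3, the end condition in (3) follows from $f_T=1$, and the other constraints hold by construction.

To choose the sets, we use integer *thresholds*

$$s=b_0(s)\le b_1(s)\le\dots\le b_k(s)\qquad(0\le s<T),$$

where each $b_j$ is non-decreasing in $s$. A slot $x$ has *class* $j$ if

$$b_{j-1}(s(x))<t(x)\le b_j(s(x)),$$

and it is *rejected* if $t(x)>b_k(s(x))$.

> **SpanSort**
> Input: an extraction schedule $y$ and thresholds $b_j(s)$
> Output: a solution of (1)–(5)
>
> 1. Compute the greedy schedule and the class of each piece.
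> 2. Send the ore of rejected pieces to waste.
> 3. Assign class $j$ to stockpile $j$, for $j\in[k]$.
> 4. Operate each stockpile by the pro rata rule.

**Fig. 1.** Rounding the warehouse solution.

### 3.3 The loss in a run

Let $\tilde d(x)$ be the average discount factor at which the ore of slot $x$ is actually processed, with $\tilde d(x)=0$ for rejected slots. The resulting margin is $\tilde V=\int v\,\tilde d$. For a set $S$ of slots, define its *loss* as $L(S)=\int_S(d-\tilde d)$. Integrating over levels gives

$$W(y)-\tilde V=\int_0^\infty\sum_{\theta\text{-runs }I}L(I)\,\mathrm d\theta,\qquad
W(y)=\int_0^\infty\sum_{\theta\text{-runs }I}w(I)\,\mathrm d\theta.\tag{7}$$

It therefore suffices to compare $L(I)$ with $w(I)$. By Lemma 3, isolated sets have zero loss.

For later use, we allow the set $\Omega_j$ assigned to stockpile $j$ to be any union of pieces of class $j$. We first show that each stockpile is emptied in time.

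**Lemma 4.** *For every $x\in\Omega_j$, stockpile $j$ is empty at the end of some period $\tau$ with $t(x)\le\tau\le b_j(s(x))$.*

*Proof.* Among the $x'\in\Omega_j$ with $s(x')\le s(x)$, choose one with $\tau=t(x')$ largest. Then $t(x)\le\tau\le b_j(s(x'))\le b_j(s(x))$. A slot $x''\in\Omega_j$ with $r(x'')\le\tau<t(x'')$ would have $s(x'')\le s(x')$ by Lemma 2(i), contradicting the choice of $x'$. Now apply Lemma 3. □

For $X_a\le\xi\le X_b$, define

$$E_{a,b}(\xi)=D(\xi)-D(X_a)-D(X_b)+D(X_a+X_b-\xi).$$

This is the cost of moving $\xi-X_a$ tonnes of unit margin one from the start of $[X_a,X_b]$ to its end. It is nonnegative and non-decreasing in $b$.

**Theorem 5.** *Let $I=[X_s,\xi)$ be a run whose last period is $u$.*

*(i) Put $a=b_{j-1}(s)$ and $b=b_j(s)$. If $a<u\le b$, then $L(I\cap\Omega_j)\le E_{a,b}(\xi)$. Otherwise $L(I\cap\Omega_j)=0$.*

*(ii) If $u\le b_k(s)$, no slot of $I$ is rejected. Otherwise the rejected slots of $I$ have loss at most $D(\xi)-D(X_{b_k(s)})$.*

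*Proof.* Every $x\in I$ has $s(x)\ge s$. As the thresholds are monotone, rejected slots of $I$ lie after period $b_k(s)$, which proves (ii). Likewise, slots of $I\cap\Omega_j$ lie after period $a$.

If $I\cap\Omega_j$ is isolated, its loss is zero. Otherwise, some $x\in I\cap\Omega_j$ and $x'\in\Omega_j\setminus I$ have stays that meet. Then $t(x')\ge r(x)>s$, so $x'\ge\xi$. Also $r(x')\le u$, so $s(x')\le s$ by Lemma 2(ii). Consequently

$$a<t(x)\le u\le t(x')\le b_j(s(x'))\le b.$$

By Lemma 4 applied to $x'$, the stockpile is empty at the end of a period $\tau\in[u,b]$. All ore of $I\cap\Omega_j$ is thus delivered in periods $s+1,\dots,\tau$.

On the slots of $\Omega_j$ in these periods, let $g\in[0,1]$ be the share of that ore in the tonnage delivered for $\Omega_j$ in the slot's period. Then

$$L(I\cap\Omega_j)=\int_{I\cap\Omega_j}(1-g)\,d-\int_{\Omega_j\cap[\xi,X_\tau)}g\,d.$$

By conservation of mass, the weights $1-g$ and $g$ in these integrals have the same total $\zeta$. They are supported in $[X_a,\xi)$ and $[\xi,X_b)$, so $\zeta\le\bar\zeta:=\min\{\xi-X_a,X_b-\xi\}$. Since $d$ is non-increasing,

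$$L(I\cap\Omega_j)\le\int_0^{\zeta}\big(d(X_a+z)-d(X_b-z)\big)\,\mathrm dz.$$

The integrand is nonnegative up to $\bar\zeta$, and the integral up to $\bar\zeta$ equals $E_{a,b}(\xi)$. □

Note that at most one of the $k+1$ losses in Theorem 5 is nonzero, and that its bound does not depend on how the ore arrives.

## 4 Stationary profiles

We scale tonnages so that $P_t=1$, and write $\beta=e^{-\lambda}$. We continue the profile beyond $T$, leaving the added periods idle. We use thresholds $b_j(s)=s+n_j$ with integers $0=n_0\le n_1\le\dots\le n_k$. Class $j$ then consists of the spans in $(n_{j-1},n_j]$.

Let $\kappa_s=\sum_{t>s}\beta^t$, and let $F$ interpolate $1-\beta^\ell$ linearly between the integers. By Theorem 5, a run $I=[s,s+\ell)$ satisfies

$$w(I)=\kappa_sF(\ell),\qquad L(I)\le\kappa_sB(\ell).\tag{8}$$

Here $B$ is linear between consecutive integers, and at an integer $\ell$,

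$$B(\ell)=\frac{(\beta^a-\beta^\ell)(\beta^\ell-\beta^b)}{\beta^\ell},\tag{9}$$

where $a\le\ell\le b$ are the nearest members of $\{n_0,\dots,n_k,\infty\}$ on either side. The case $b=\infty$ is Theorem 5(ii).

### 4.1 One stockpile

With a single stockpile, the plant runs at full capacity as long as stock remains. This gives a better estimate for short runs.

**Theorem 6.** *For a stationary profile and any $y$, a solution with one stockpile and margin at least $(1-1/e)W(y)$ can be found in polynomial time.*

*Proof.* Take $n_1=n=\lceil1/\lambda\rceil$. By (7), it suffices to prove $L(I)\le w(I)/e$ for every run. If its length is $\ell>n$, then $L(I)\le\kappa_s(F(\ell)-F(n))$. The claim follows from $F(n)\ge1-1/e$ and $F(\ell)\le1$.

A run with $\ell\le n$ has no rejected slots. So it remains to show that $\tilde d(x)\ge(1-1/e)d(x)$ for every accepted slot $x$.

Let $r=r(x)$, and let $\tau\ge r$ be the first period that ends with an empty stockpile. Lemma 4 gives $\tau\le s(x)+n\le r+n-1$. For $r\le t<\tau$, some accepted slot $x'$ has $r(x')\le t<t(x')$. By Lemma 2(i), every point of period $t$ is a slot with smaller span than $x'$, and is accepted. Thus $q_t=1$. Also $Q_t\le\tau-t+1$, because no stock remains after $\tau$. Hence

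$$f_t\ge\frac1{\tau-t+1}\qquad(r\le t\le\tau).$$

The processing period of the ore of $x$ is therefore stochastically no later than a uniformly chosen period in $\{r,\dots,\tau\}$. It follows that

$$\tilde d(x)\ge\frac{\delta_r}{n}\sum_{i=0}^{n-1}\beta^i.$$

Since $\delta_r\ge d(x)$, this settles the case $n=1$. For $n\ge2$ we have $\beta^i\ge e^{-i/(n-1)}$. The trapezoidal rule overestimates the integral of a convex function, so

$$\sum_{i=0}^{n-1}e^{-i/(n-1)}\ge(n-1)(1-1/e)+\frac{1+1/e}{2}\ge n(1-1/e).$$

No span exceeds $T$, so the algorithm can simply try every $n_1\in[T]$. □

### 4.2 Several stockpiles

For general $k$, we space the thresholds evenly in the angle $\varphi(\ell)\in[0,\pi/2)$ defined by

$$\cos^2\varphi(\ell)=\beta^\ell.$$

**Theorem 7.** *For a stationary profile and any $y$, a solution with $k$ stockpiles and margin at least $\cos^2(\Delta_k)\,W(y)$ can be found in time polynomial in $k$ and the input size.*

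*Proof.* Put $\varphi_j=j\Delta_k$. Independently for each $j\in[k]$, round the real number $\varphi^{-1}(\varphi_j)$ up or down to a random integer $\nu_j$, so that $\mathbb E\beta^{\nu_j}=\cos^2\varphi_j$. Use these integers, sorted, as $n_1,\dots,n_k$. Set $\nu_0=0$ and $\nu_{k+1}=\infty$.

Let $\ell$ be an integer with $\varphi_{j-1}\le\varphi(\ell)\le\varphi_j$, and put $z=\beta^\ell$. Then $\nu_{j-1}\le\ell\le\nu_j$. By (9) and independence,

$$\mathbb EB(\ell)\le\frac{(\cos^2\varphi_{j-1}-z)(z-\cos^2\varphi_j)}{z}\le\sin^2(\Delta_k)\,(1-z).\tag{10}$$

The second inequality follows from the identity

$$\sin^2(\psi-\phi)\,z(1-z)-(\cos^2\phi-z)(z-\cos^2\psi)=\big(z\cos(\psi-\phi)-\cos\phi\cos\psi\big)^2.$$

By linear interpolation, $\mathbb EB(\ell)\le\sin^2(\Delta_k)F(\ell)$ for all real $\ell\ge0$. So for some thresholds, the bound on $W(y)-\tilde V$ given by (7) and (8) is at most $\sin^2(\Delta_k)W(y)$.

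That bound is a sum of terms, each depending on two consecutive members of $n_0,\dots,n_k,\infty$. Lowering a threshold above $T$ to $T$ does not increase it. There are at most $NT$ distinct runs, so dynamic programming over the pairs $(j,n_j)$ minimises the bound in polynomial time. □

These theorems apply directly to the full planning problem. Let $z_k^*$ be the optimal NPV with $k$ stockpiles, and put

$$z(\alpha)=\max_{y\in Y}\big(\alpha W(y)-C(y)\big).$$

This is the mixed-integer *linear* warehouse model with $c$ and $p$ multiplied by $\alpha$.

**Corollary 8.** *Let $\alpha_1=1-1/e$, and let $\alpha_k=\cos^2\Delta_k$ for $k\ge2$. For every stationary profile,*

$$z(\alpha_k)\le z_k^*\le z(1).$$

*Any feasible solution of the model defining $z(\alpha_k)$ can be converted in polynomial time into a solution with $k$ stockpiles whose NPV is at least its objective value.*

No fixed ratio between $z_k^*$ and $z(1)$ is possible. The cost of removing overburden may cancel the true margin while leaving a profit in the warehouse model.

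### 4.3 Worst-case instances

Our lower bounds use a rearrangement argument that is standard in coarse matching. For nonnegative, non-increasing functions $v,d$ on $(0,\infty)$ that are integrable near zero, put

$$S_k(v,d)=\sup\sum_j\frac1{|J_j|}\int_{J_j}v\int_{J_j}d.$$

The supremum is over at most $k$ consecutive bounded intervals $J_1,J_2,\dots$ starting at zero.

**Lemma 9.** *Consider ore with nonnegative unit margins. Suppose that any $m$ tonnes have undiscounted margin at most $\int_0^mv$, and can be processed with discounted tonnage at most $\int_0^md$. Then $k$ portions, each reaching the plant with constant composition, earn at most $S_k(v,d)$.*

*Proof.* Order the portions by their mean unit margins $g_1\ge g_2\ge\cdots$, and let $|J_j|$ be their tonnages. The first $j$ portions have discounted tonnage at most $\int_{J_1\cup\dots\cup J_j}d$. Summation by parts bounds the earnings by $\sum_jg_j|J_j|\bar d_j$, where $\bar d_j$ is the mean of $d$ on $J_j$.

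The $\bar d_j$ are non-increasing, and $\sum_{i\le j}g_i|J_i|\le\int_{J_1\cup\dots\cup J_j}v$. A second summation by parts completes the proof. □

**Theorem 10.** *We have $\gamma_1=1/e$ and, for every $k\ge1$,*

$$\frac{\sin\Delta_k}{\Delta_k}-\cos\Delta_k\le\gamma_k\le\sin^2\Delta_k.$$

*Proof.* The upper bounds are Theorems 6 and 7.

For the lower bounds, fix a function $v$ as above. Take capacity $\lambda$, discount factors $e^{-\lambda t}$ and $T=N=\lceil\lambda^{-2}\rceil$. Aggregate $i$ has $\lambda$ tonnes of ore, and its unit margin is the mean of $v$ on $((i-1)\lambda,i\lambda)$. All aggregates are mined in period 1.

As $\lambda\to0$, we have $W\to\int_0^\infty ve^{-x}$. Direct processing earns at most $\int_0^\lambda v\to0$, and Lemma 9 applies to the stockpiles. Hence

$$\gamma_k\ge1-\frac{S_k(v,e^{-x})}{\int_0^\infty ve^{-x}}.\tag{11}$$

*One stockpile.* The function $x/(1-e^{-x})$ is convex. Its tangent at $x=1$ is $a+bx$, with $a,b>0$ and $a+b=e/(e-1)$. Take $v=b+(a/\eta)\mathbf 1_{(0,\eta)}$. Then

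$$\int_0^mv\le a+bm\le\frac m{1-e^{-m}},$$

so $S_1\le1$. As $\eta\to0$, the denominator in (11) tends to $e/(e-1)$. Thus $\gamma_1\ge1/e$.

*General $k$.* Take $v(x)=(e^x-1)^{-1/2}$, and substitute $e^{-x}=\cos^2\phi$. Consider an interval $J$ with end angles $\phi<\psi$, and write $\eta=\psi-\phi$ and $\chi=\cos(\phi+\psi)$. Then

$$\int_Jv=2\eta,\qquad\int_Jve^{-x}=\eta+\chi\sin\eta.$$

Simpson's rule overestimates an integral when the fourth derivative is nonnegative. So the mean of $e^{-x}$ on $J$ is at most

$$\frac{\cos^2\phi+4\cos\phi\cos\psi+\cos^2\psi}{6}=\frac{1+2\cos\eta+\chi(2+\cos\eta)}6.$$

The term of $S_k$ belonging to $J$ therefore falls short of $\int_Jve^{-x}$ by at least

$$\tfrac23\eta(1-\cos\eta)+\chi\Big(\sin\eta-\tfrac13\eta(2+\cos\eta)\Big)\ge\sin\eta-\eta\cos\eta.$$

Here we used $\chi\le1$, and the fact that the bracket is nonpositive by Simpson's rule for the cosine on $[-\eta,\eta]$. The same estimate holds for the unbounded final interval, which earns nothing.

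The at most $k+1$ angular lengths sum to $\pi/2$, and $\sin\eta-\eta\cos\eta$ is convex on $[0,\pi/2]$. The total shortfall is thus at least $(k+1)(\sin\Delta_k-\Delta_k\cos\Delta_k)$. Dividing by $\int_0^\infty ve^{-x}=\pi/2=(k+1)\Delta_k$ proves the claim. □

SpanSort may use a stockpile for quite different grades at different times. The next result shows that this freedom is essential.

**Proposition 11.** *Suppose that the $k$ stockpiles must be given pairwise disjoint intervals of unit margins, fixed over time, and that each accepts only ore from its interval. Even if the intervals are chosen optimally for the instance and $y$, the worst-case relative loss over stationary profiles is $1/e$ for every $k$.*

*Proof.* One interval containing all margins gives loss at most $1/e$, by Theorem 6.

Conversely, take the one-stockpile instance above with $\eta$ a multiple of $\lambda$, so that it has two unit margins. Form $R$ copies on a horizon of $RT$ periods. Copy $h\in\{0,\dots,R-1\}$ is mined in period $hT+1$, and its margins are multiplied by $\beta^{-hT}$. The warehouse value is at least $R$ times that of one copy.

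For small $\lambda$, the margin ranges of the copies are disjoint. So in all but at most $2k$ copies, the two margins lie in the same stockpile interval or both lie in none. The stored ore of such a copy enters one stockpile in one period, and by (5) it reaches the plant with constant composition. By Lemma 9, the copy earns at most $1+\int_0^\lambda v$. Each other copy earns at most $\int_0^\infty ve^{-x}$. Let $R\to\infty$, then $\lambda\to0$, then $\eta\to0$. □

### 4.4 The exact asymptotic constant

For large $k$, the two bounds in Theorem 10 differ by a factor of about three. We now show that the lower bound is asymptotically exact.

We need to estimate the loss of a pile whose reclaiming may be interrupted. Interruptions can increase the loss for a particular position of the thresholds. The following lemma shows that they cannot do so on average.

**Lemma 12.** *Let $\rho_i,\rho'_i\in[0,1]$ for $i\ge1$, and put*

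$$\Lambda(m,n)=\frac{\sum_{i\le m}\sum_{j\le n}\rho_i\rho'_j\,(i+j-1)}{\sum_{i\le m}\rho_i+\sum_{j\le n}\rho'_j},$$

*with $0/0=0$. For every integer $H\ge1$,*

$$\frac1H\sum_{m=1}^{H-1}\Lambda(m,H-m)\le\frac{H^2-1}{12}.$$

*Proof.* Fix $m,n$, and define

$$U=\sum_{i\le m}\rho_i,\qquad g=m-U,\qquad\mu=\sum_{i\le m}(1-\rho_i)(2i-1),\qquad\Psi=2(n-m)g+\mu.$$

Define $U',g',\mu',\Psi'$ in the same way from $\rho'$, with $m$ and $n$ exchanged. Let $S=U+U'$ and $\omega=(U'-U)/S$, with $\omega=0$ if $S=0$. Then

$$4\Lambda=(1+\omega)(m^2-\mu)+(1-\omega)(n^2-\mu').$$

Using $m-n=g-g'-\omega S$ and $m+n=S+g+g'$, we obtain

$$
\begin{aligned}
4mn-\Psi-\Psi'-8\Lambda={}&\big[g^2+(1+2\omega)(\mu-g^2)+2\omega^2Sg\big]\\
&+\big[g'^2+(1-2\omega)(\mu'-g'^2)+2\omega^2Sg'\big].
\end{aligned}
$$

Any numbers $a_i\in[0,1]$ satisfy $\sum_ia_i(2i-1)\ge(\sum_ia_i)^2$. Applying this to $1-\rho_i$ and to $\rho_i$ gives $g^2\le\mu\le m^2-U^2$, that is,

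$$0\le\mu-g^2\le2Ug=(1-\omega)Sg.$$

The first bracket is therefore nonnegative if $\omega\ge-1/2$. If $\omega<-1/2$, it is at least $g^2+(1+\omega)Sg\ge0$. The second bracket is symmetric. Hence $8\Lambda\le4mn-\Psi-\Psi'$.

Now sum over $m=1,\dots,H-1$, with $n=H-m$. We have

$$\sum_m\Psi=\sum_{i<H}(1-\rho_i)\sum_{m=i}^{H-1}(2H-4m+2i-1)=\sum_{i<H}(1-\rho_i)(H-i)\ge0,$$

and likewise for $\Psi'$. The claim follows from $\sum_mm(H-m)=(H^3-H)/6$. □

To apply the lemma, we shift the thresholds at random. We also divert ore with a short stay to a few auxiliary stockpiles, so that the main piles are complete before reclaiming starts.

**Theorem 13.** $\displaystyle\lim_{k\to\infty}k^2\gamma_k=\pi^2/12$.

*Proof.* The lower bound follows from Theorem 10. For the upper bound, fix $0<\varepsilon<\pi/8$, let the integer $K$ tend to infinity, and put $\Delta=\pi/(2K)$. We construct a solution with at most $(1+6\varepsilon)K$ stockpiles and relative loss at most $(1+o(1))\Delta^2/3$. All asymptotic estimates may depend on $\varepsilon$, but are uniform in the instance. Letting $\varepsilon\to0$ then proves the theorem.

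If $\lambda\ge K^{-1/2}$, take $n_j=j$ for $j\le K$. By (8) and (9), the relative loss is at most $\beta^K\le e^{-\sqrt K}$. So assume $\lambda<K^{-1/2}$.

*Step 1: thresholds.* Choose integers $\ell_-<\ell_+$ with

$$\varphi(\ell_-)=\varepsilon+o(1),\qquad\varphi(\ell_+)=\pi/2-\varepsilon+o(1),$$

such that the *middle range* $(\ell_-,\ell_+]$ divides into zones of length $Z=\lceil K^{-1/4}/\lambda\rceil$. There are $O(K^{1/4})$ zones. Define the increasing function

$$h(\ell)=\frac{\Delta}{\varphi'(\ell)}=\frac{2\Delta\tan\varphi(\ell)}\lambda.$$

For a zone with left end $\ell_0$, write $h=h(\ell_0)$. If $h\le1$, set $H=1$. Otherwise let $n=\lfloor h\rfloor$, and choose $H\in\{n,n+1\}$ at random with $\mathbb E(1/H)=1/h$. In the latter case, direct calculation gives

$$\mathbb EH^2-h^2=(h-n)(n+1-h)\,\frac{h+2n+1}{h}\le1.$$

In both cases, therefore,

$$\mathbb E(1/H)\le1/h,\qquad\mathbb E(H^2-1)\le h^2.\tag{12}$$

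Take as thresholds the ends of the zone and its integers in a uniformly random residue class modulo $H$. Treat the zones independently.

As $\varphi'$ varies by a factor $1+o(1)$ within a zone, the expected number of these thresholds is at most

$$\frac{\pi/2-2\varepsilon+o(1)}\Delta=(1-4\varepsilon/\pi+o(1))K.$$

Each zone contributes $O(K^{3/4})$ thresholds, so the variance is $o(K^2)$. With probability $1-o(1)$, there are at most $K$ of them.

Add the random thresholds from the proof of Theorem 7, with angular spacing $\Delta/2$, whose angles are at most $2\varepsilon$ or at least $\pi/2-2\varepsilon$. There are at most $16\varepsilon K/\pi+2$ of these.

*Step 2: short stays.* Let $\bar H=\lfloor h(\ell_+)\rfloor+1$. Every class in the middle range comprises at most $\bar H$ spans, and $\lambda\bar H\le\lambda+O(1/K)=o(1)$. Call a slot with span in the middle range *short* if $t(x)-r(x)<2\bar H$, and *long* otherwise. We remove the short slots from their classes. Theorem 5 still applies to the remaining slots.

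Put $R=\lceil\sqrt K\rceil$, and divide time into cells of $g=\lceil\bar H/R\rceil$ periods. Assign the short slots of cell $i$ to auxiliary stockpile $i\bmod(2R+1)$, operated by the pro rata rule. The short slots of each cell form an isolated set, so their ore is processed within that cell.

For a run $I=[s,s+\ell)$, only its first and last cells can contribute a loss. Their contribution is at most

$$2\kappa_s\,g(g-1)\lambda^2\beta^{-g}.$$

This is zero if $g=1$. If $g>1$, then $\bar H>R$, so $\lambda\bar H=O(1/K)$ and $\lambda g=O(K^{-3/2})$. A run containing a short slot has $F(\ell)\ge\sin^2\varepsilon-o(1)$. The short slots of any run thus have loss $O(K^{-3})w(I)$.

*Step 3: outer runs.* Suppose that $\varphi(\ell)\le3\varepsilon/2$ or $\varphi(\ell)\ge\pi/2-3\varepsilon/2$. Additional thresholds can only reduce (9). For large $K$, estimate (10) with spacing $\Delta/2$ applies at both integers adjacent to $\ell$. The expected loss of the remaining slots of $I$ is at most $(\Delta^2/4)w(I)$.

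*Step 4: inner runs.* For any other run, put $i^*=\lceil\ell\rceil$ and $u=s+i^*$. By Theorem 5, only the class $j$ containing span $i^*$ can contribute further loss. For large $K$ this class lies in the middle range, so $\Omega_j$ consists of long slots.

By Lemma 2(i), slots $x<x'$ whose stays meet satisfy

$$0\le t(x')-t(x)\le\sigma(x')-\sigma(x).\tag{13}$$

Within $\Omega_j$, such slots are thus fewer than $\bar H$ periods apart. Conversely, long slots at most $2\bar H$ periods apart have stays that meet. So meeting of stays is an equivalence relation on $\Omega_j$. We call its equivalence classes *batches*.

Each batch is isolated, and all its ore is mined before any of it is delivered. Hence $\tilde d$ is constant on a batch, and equals the mean of $d$ there. Only a batch with slots both inside and outside $I$ contributes a loss.

Let $\Gamma$ be the set of all long slots with $|t(x)-u|<\bar H$. It does not depend on the random choices, and the stays of any two of its slots meet. A slot outside $I$ whose stay meets that of a slot in $I$ lies to the right of $I$, as in Theorem 5. A contributing batch therefore has slots in periods at most $u$ and at least $u$, and so equals $\Gamma\cap\Omega_j$.

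We may assume $\Gamma\cap I\ne\emptyset$. By Lemma 2(ii), spans in $\Gamma\cap I$ are at most $i^*$, and spans in $\Gamma\setminus I$ are at least $i^*$. By (13), the slots of $\Gamma$ with a given span lie in one period, so their measure is at most one.

For an interval $J$ of spans containing $i^*$, let $\Gamma_J$ be the corresponding part of $\Gamma$, and put

$$\Lambda_J=\frac1{|\Gamma_J|}\int_{\Gamma_J\cap I}\int_{\Gamma_J\setminus I}\big(\sigma(x')-\sigma(x)\big)\,\mathrm dx'\,\mathrm dx,$$

with $\Lambda_J=0$ if $\Gamma_J$ is empty. When $J$ is the span interval of class $j$, the same expression with integrand $d(x)-d(x')$ equals $L(I\cap\Omega_j)$. On the periods concerned, consecutive discount factors differ by at most $\kappa_s\lambda^2\beta^{\ell-\bar H}$. So (13) yields

$$L(I\cap\Omega_j)\le\kappa_s\lambda^2\beta^{\ell-\bar H}\Lambda_J.\tag{14}$$

If the two parts of $\Gamma_J$ have measures $U$ and $U'$, then $\Lambda_J$ is $UU'/(U+U')$ times the difference of their mean spans. It therefore does not decrease when $J$ is enlarged. Enlarge $J$ to the interval $(a,a+H]$ containing $i^*$, where $H$ and the residue of $a$ are those of the zone containing $i^*$. Given $H$, the position of $i^*$ in this interval is uniform.

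We also have $\Lambda_J=\int_{\Gamma_J\cap I}(\bar\sigma-\sigma)$, where $\bar\sigma$ is the mean span of $\Gamma_J$. This is affine in the fraction of the slots of $\Gamma$ of span $i^*$ that belong to $I$, and that fraction is not random. When it is $0$ or $1$, Lemma 12 applies, with $\rho$ and $\rho'$ the measures of successive spans on the two sides of the cut. Together with (12), this gives

$$\mathbb E\Lambda_J\le\frac{\mathbb E(H^2-1)}{12}\le\frac{h(\ell)^2}{12}.$$

Substituting in (14),

$$\mathbb EL(I\cap\Omega_j)\le(1+o(1))\,\kappa_s\frac{\Delta^2}3\sin^2\varphi(\ell)=(1+o(1))\frac{\Delta^2}3\,w(I).$$

*Step 5: conclusion.* By (7), the expected total loss is at most $(1+o(1))(\Delta^2/3)W(y)$. With probability $1-o(1)$, the number of stockpiles is at most

$$K+16\varepsilon K/\pi+2R+3\le(1+6\varepsilon)K.$$

The total loss is nonnegative, so conditioning on this event increases its expectation by a factor of at most $1+o(1)$. Some outcome therefore meets both requirements. □

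## 5 General capacities and discount factors

For a general profile, the number of stockpiles needed is governed by the shape of $D$.

Given integers $s=a_0\le a_1\le\dots\le a_n\le T$, let $\hat D$ interpolate $D$ linearly at the points $X_{a_j}$ and remain constant after $X_{a_n}$. Call it *$\varepsilon$-accurate from $s$* if

$$D(x)-\hat D(x)\le\varepsilon\big(D(x)-D(X_s)\big)\qquad(X_s\le x\le X_T).$$

Let $n(\varepsilon)$ be the least $n$ for which such an interpolation exists from every $s<T$. Let $k(\varepsilon)$ be the least $k\ge1$ with $\gamma_k(P,\delta)\le\varepsilon$.

**Theorem 14.** *For every profile and $0<\varepsilon<1/2$,*

$$\frac{n(2\varepsilon)-3}{4}\le k(\varepsilon)\le2\,n(\varepsilon/3).$$

*Proof.* *Upper bound.* Put $\eta=\varepsilon/3$ and $n=n(\eta)$. Fix $s$ and an $\eta$-accurate interpolation, and translate so that $X_s=D(X_s)=0$. We split each chord $[X_a,X_b]$ into at most two parts, on each of which the corresponding function $E$ satisfies $E\le3\eta D$.

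Let $G_{a,b}$ be $D$ minus the chord. Then

$$E_{a,b}(x)=G_{a,b}(x)+G_{a,b}(X_a+X_b-x),$$

and passing to a shorter chord can only reduce $G$. Put $\xi=X_b/2$, and choose $t$ with $X_{t-1}<\xi\le X_t$. Split at $X_t$ if $a<t<b$.

For $x\ge\xi$ in either part, concavity gives $E(x)\le\eta D(x)+\eta D(X_b)\le3\eta D(x)$.

For $X_a\le x<\xi$, let $g$ be the slope of the original chord. We have

$$\delta_t\,\xi\ge D(X_b)-D(\xi)=g\xi-G_{a,b}(\xi),$$

so $g-\delta_t\le\eta D(\xi)/\xi$. Consequently

$$E_{a,t}(x)\le D(x)-D(X_a)-\delta_t(x-X_a)=G_{a,b}(x)+(g-\delta_t)(x-X_a)\le2\eta D(x),$$

where the last step uses $xD(\xi)/\xi\le D(x)$.

Denote the refined breakpoints by $a_0(s)\le\dots\le a_{2n}(s)$, allowing repetitions. To make them monotone in $s$, set

$$b_j(s)=\min_{s\le s'<T}a_j(s').$$

These are valid thresholds. If $b_{j-1}(s)=a_{j-1}(s')$, then $b_j(s)\le a_j(s')$. Since $E_{a,b}$ is non-decreasing in $b$, the bound of Theorem 5(i) for a run $[X_s,x)$ is at most

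$$3\eta\big(D(x)-D(X_{s'})\big)\le3\eta\big(D(x)-D(X_s)\big).$$

In the same way, $b_{2n}(s)$ is the final breakpoint for some $s'\ge s$, so the bound of Theorem 5(ii) is at most $\eta$ times the weight of the run. By (7), $\gamma_{2n}(P,\delta)\le\varepsilon$.

*Lower bound.* Put $\eta=2\varepsilon$, and suppose that $n(\eta)\ge4k+4$. Choose $s$ requiring at least this many chords, and translate as before. Starting at $a_0=s$, repeatedly take the longest $\eta$-accurate chord between period boundaries, until $T$ is reached. A chord over one period is exact, so this process terminates. It uses at least $4k+4$ chords.

For each chord except the last, maximality gives a point $x_j\in[X_{a_{j-1}},X_{a_j+1}]$ with

$$G_{a_{j-1},\,a_j+1}(x_j)>\eta D(x_j).$$

For the $2k+2$ odd indices $j\le4k+3$, these intervals have disjoint interiors. Summing over these indices, define

$$v(x)=\sum_j\frac{\mathbf 1_{[0,x_j)}(x)}{D(x_j)}.$$

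Create one aggregate for each step of $v$, and mine them all in period $s+1$. Then $W=2k+2$.

Count the directly processed ore as one further portion, and extend $d$ by zero beyond the horizon. By Lemma 9 and its proof, any solution with $k$ stockpiles earns at most $\sum_j\tilde D(x_j)/D(x_j)$. Here $\tilde D\le D$ interpolates $D$ at zero and at no more than $k+1$ other points, and is constant afterwards.

At least $k+1$ of our intervals have none of these points in their interior. On each of them, $\tilde D$ is affine and lies below the chord, so the corresponding term is less than $1-\eta$. The relative loss therefore exceeds $\eta/2=\varepsilon$. Hence $n(2\varepsilon)\le4k(\varepsilon)+3$. □

In particular, few stockpiles are needed even when capacities and discount rates are irregular.

**Corollary 15.** *For every profile and $0<\varepsilon<1/2$,*

$$k(\varepsilon)=O\Big(\varepsilon^{-1/2}\log\frac{2X_T}{\min_tP_t}\Big),$$

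*with an absolute implied constant.*

*Proof.* Fix $s$ and translate as above. The first period needs one chord. Cover the rest by intervals $[\xi,2\xi]$ with $\xi=2^iP_{s+1}$, truncated at the horizon. On such an interval, $d\le D(\xi)/\xi$.

We can therefore cut it into $O(\varepsilon^{-1/2})$ parts of length at most $\sqrt\varepsilon\,\xi$, in whose interiors $d$ varies by at most $\sqrt\varepsilon\,D(\xi)/\xi$. The chord error on each part is at most $\varepsilon D(\xi)$. Replacing each cut by the two ends of its period at most doubles the number of cuts and does not increase the error. This bounds $n(\varepsilon)$, and Theorem 14 gives the claim. □

The exact values of $\gamma_k$ for $k\ge2$ remain open. Our proofs rely on a single ranking of the ore by unit margin, and do not cover several plants or blending constraints.

## References

1. A. Bley, N. Boland, G. Froyland, and M. Zuckerberg. Solving mixed integer nonlinear programming problems for mine production planning with stockpiling. Preprint 2012/31, Technical University Berlin, 2012.
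2. S. S. Dey and A. Gupte. Analysis of MILP techniques for the pooling problem. *Operations Research*, 63:412–427, 2015.
3. S. S. Dey, B. Kocuk, and A. Santana. Convexifications of rank-one-based substructures in QCQPs and applications to the pooling problem. *Journal of Global Optimization*, 77:227–272, 2020.
4. M. X. Goemans, M. Queyranne, A. S. Schulz, M. Skutella, and Y. Wang. Single machine scheduling with release dates. *SIAM Journal on Discrete Mathematics*, 15:165–192, 2002.
5. R. M. Gray and D. L. Neuhoff. Quantization. *IEEE Transactions on Information Theory*, 44:2325–2383, 1998.
6. I. Gurvich, M. A. Lariviere, and C. Ozkan. Coverage, coarseness, and classification: Determinants of social efficiency in priority queues. *Management Science*, 65, 2019. doi:10.1287/mnsc.2017.2987.
7. M. Jalilian and B. Kocuk. Improved rank-one-based relaxations and bound tightening techniques for the pooling problem. arXiv:2306.10810, 2023.
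8. R. P. McAfee. Coarse matching. *Econometrica*, 70:2025–2034, 2002.
9. E. Moreno, M. Rezakhah, A. Newman, and F. Ferreira. Linear models for stockpiling in open-pit mine production scheduling problems. *European Journal of Operational Research*, 260:212–221, 2017.
10. R. Shao. Generalized coarse matching. *Games and Economic Behavior*, 100:142–148, 2016.
11. M. Tabesh, A. Moradi Afrapoli, and H. Askari-Nasab. A two-stage simultaneous optimization of NPV and throughput in production planning of open pit mines by introducing multi range stockpiles. MOL Report Ten, paper 101, University of Alberta, 2022.
12. R. Wilson. Efficient and competitive rationing. *Econometrica*, 57:1–40, 1989.

## A List of notation

| Symbol | Meaning |
|---|---|
| $P_t,\ \delta_t$ | plant capacity and discount factor in period $t$ |
| $X_t,\ D$ | cumulative capacity and discounted capacity curve |
| $W(y),\ V_k(y)$ | optimal margin with a warehouse and with $k$ stockpiles |
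| $\gamma_k(P,\delta),\ \gamma_k$ | price of mixing of a profile, and its supremum over stationary profiles |
| $v(x),\ r(x),\ t(x)$ | unit margin, mining period and greedy processing period of slot $x$ |
| $s(x),\ \sigma(x)$ | start of the $v(x)$-run containing $x$, and span of $x$ |
| $w(I),\ L(I)$ | weight and loss of run $I$ |
| $\Delta_k$ | $\pi/(2k+2)$ |

**Table 1.** List of notation.
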